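# Every Finite-Memory Linear Exact-Consensus Scheme Can Make Tabular Q-Learning Diverge

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider networked agents that share a Markov decision process, observe local rewards, and seek the team-optimal Q-function. Exact-consensus methods, including ECQ, gradient tracking, EXTRA and NIDS, use auxiliary variables to cancel the disagreement left by a constant step-size. In convex optimization, such methods can be tuned from the spectral gap alone, or with no knowledge of the network. We prove that this is impossible for Q-learning.

Fix any linear time-invariant exact-consensus scheme with finitely many variables, and any discount factor in $(0,1)$. On every regular graph of degree at least three and sufficiently large girth, including Ramanujan graphs, there is a tabular MDP on which the mean dynamics of the scheme diverge exponentially. Scaling down the updates does not help. A companion construction gives permanent disagreement from an open set of initial conditions. On rings of $N$ agents, for discount factors near one, the gain needed for stability on all MDPs is $\Theta(N^4)$ for ECQ and $\Theta(N^2)$ for its reduced variant. Finite memory is essential: an explicit linear scheme with unbounded memory converges on every connected graph with step-size one.

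## 1 Introduction

Agents with different rewards pull a shared value estimate in different directions. Neighbor averaging with a constant step-size keeps distributed Q-learning bounded on every graph, but leaves a consensus bias (Lim & Lee, 2025). Decaying gains remove the bias at the cost of slow adaptation (Kar et al., 2013).

Distributed optimization resolved the same conflict by adding memory. Gradient tracking converges exactly with a step-size that depends on the network only through its spectral gap (Qu & Li, 2018). The step-size of NIDS does not depend on the network at all (Li et al., 2019).

Anonymous (2027) brought this approach to Q-learning through the three-variable algorithm ECQ and the two-variable algorithm R-ECQ. Their guarantees hold once a mixing gain $\kappa$ exceeds a problem-dependent threshold. They regard that threshold as conservative and run their experiments with $\kappa=1$. Its size matters because the consensus updates use the step $\alpha\kappa$, so a large gain forces a small learning rate $\alpha$. This leads to the following question:

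*Is there an exact-consensus scheme for Q-learning that remains stable as the network grows?*

For linear schemes with finite memory the answer is no, even on optimal expanders and even for small discount factors. Exactness forces the scheme to amplify certain oscillating patterns in the maximum norm. Under a fixed policy this amplification may be only transient. The Bellman maximization can rebuild the original pattern from the amplified one, and so sustain the growth.

The paper makes four contributions.

1. **Impossibility.** Every exact scheme diverges on all regular graphs of large girth, for every discount factor (Theorem 5.1).
2. **Robustness.** The failure also affects the sampled iterates (Corollary 5.1). Permanent disagreement occurs for an open set of initial states and rewards (Theorem 5.2).
3. **Sharp gain thresholds.** Every exact scheme also diverges on long rings when the discount factor is near one. There we determine the order of the gain that ECQ and R-ECQ need (Theorems 5.3 and 5.4).
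4. **A converse.** With unbounded memory, one linear scheme converges on all connected graphs (Theorem 6.1).

## 2 Related Work

Exact corrections appear in dynamic average consensus (Freeman et al., 2006), EXTRA (Shi et al., 2015) and DIGing (Nedić et al., 2017). Van Scoy & Lessard (2022) describe such algorithms by transfer functions indexed by a Laplacian eigenvalue. We adopt that description and their steady-state conditions.

In reinforcement learning, Wang et al. (2020) used tracking for policy evaluation, and Anonymous (2027), the closest work to ours, used it for control. Both give sufficient conditions for convergence. Maity et al. (2026) instead run a number of gossip rounds per update that grows with the network size. Lee (2026) characterizes the joint spectral radius of single-agent Q-learning. A joint spectral radius above one would not by itself prove divergence, since the greedy policy need not follow a destabilizing switching sequence. We construct actual trajectories.

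Known divergence mechanisms in reinforcement learning include function approximation (Baird, 1995) and momentum (Goyal & Grand-Clément, 2019). The nearest impossibility theorem for networks is due to Tegling et al. (2022): consensus of order three or more, with fixed gains, loses linear stability as the algebraic connectivity tends to zero. Leaderless undirected expanders escape that obstruction, but not ours.

We borrow three classical ideas. Spherical functions on trees are standard (Figà-Talamanca & Nebbia, 1991). Maximum-norm growth through dispersion is known for difference schemes (Thomée, 1965). Nonlinear recycling of transient growth is a familiar mechanism in hydrodynamic stability (Trefethen et al., 1993).

## 3 Preliminaries

**Networked Markov decision problem.** There are $N$ agents on a connected undirected graph with Laplacian $L$. They share finite state and action sets $\mathcal S,\mathcal A$, a transition kernel $P$, and a discount factor $\gamma\in(0,1)$. Agent $i$ has reward $r^i$, with mean $R^i$. The girth of a graph is the length of its shortest cycle.

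**Bellman operators and notation.** Put $V_Q(s)=\max_aQ(s,a)$ and $F_i(Q)=R^i+\gamma PV_Q$. The team optimum $Q^*$ is the fixed point of $N^{-1}\sum_iF_i$. For $\mathbf Q=(Q^i)_i$, write $F(\mathbf Q)=(F_i(Q^i))_i$. The disagreement at iteration $k$ is
$$\Delta_k=\max_{i,j}\|Q^i_k-Q^j_k\|_\infty .$$
Both the consensus error and the total error are at least $\Delta_k/2$. We write $\iota=\sqrt{-1}$.

## 4 Exact-Consensus Schemes

### 4.1 Linear Schemes with Finite Memory

**Definition 4.1 (Scheme).** *A scheme with $m$ variables consists of real polynomial matrices $M(\lambda)$, $B(\lambda)$, $C(\lambda)$, of sizes $m\times m$, $m\times1$ and $1\times m$. For each pair $(s,a)$, the network stores $\xi(s,a)\in\mathbb R^{mN}$ and outputs $\mathbf Q(s,a)=C(L)\xi(s,a)$. On a transition $(s,a,s')$, agent $i$ forms the target $f^i=r^i+\gamma\max_{a'}Q^i(s',a')$, and*
$$\xi(s,a)\leftarrow\xi(s,a)+\alpha_k\big(M(L)\xi(s,a)+B(L)f\big).\tag{1}$$

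Here $L$ is substituted for $\lambda$ in each entry. The definition allows arbitrary gains, momentum, and any fixed number of communication rounds per update. The mean dynamics are
$$\xi_{k+1}=\xi_k+\varepsilon_k\big(M(L)\xi_k+B(L)F(\mathbf Q_k)\big).\tag{2}$$
We have $\varepsilon_k=\alpha_k$ for synchronous updates, and $\varepsilon_k=\alpha_k/(|\mathcal S||\mathcal A|)$ when one uniformly sampled pair is updated.

An initial state is *admissible* if every $\xi_0(s,a)$ lies in the span of the columns of the matrices $M(L)^jB(L)$, $j\ge0$. Such states can be reached from zero by feeding in suitable targets. They therefore respect conservation laws such as the R-ECQ condition $\sum_i(Q^i-W^i)=0$.

### 4.2 Exactness and Divergence

Define
$$q(z,\lambda)=\det(zI-M(\lambda)),\qquad p(z,\lambda)=C(\lambda)\operatorname{adj}(zI-M(\lambda))B(\lambda).$$
Then $h=p/q$ is the transfer function from targets to estimates at the Laplacian eigenvalue $\lambda$.

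**Definition 4.2 (Exactness).** *A scheme is exact if $\lim_{z\to0}h(z,0)=1$, and $\lim_{z\to0}h(z,\lambda)=0$ for infinitely many $\lambda$.*

In steady state, an exact scheme keeps the average of the targets and rejects their differences. The ECQ updates are
$$W\leftarrow W+\alpha(f-W-LW),\quad Q\leftarrow Q+\alpha\kappa(W-Q-LQ-LZ),\quad Z\leftarrow Z+\alpha\kappa LQ.$$
R-ECQ has the same $W$-update and uses $Q\leftarrow Q+\alpha(f-W-LW-\kappa LQ)$. Hence
$$\frac1{h_{\rm ECQ}}=(1+\lambda+z)\Big(1+\lambda+\frac z\kappa+\frac{\kappa\lambda^2}z\Big),\qquad \frac1{h_{\text{R-ECQ}}}=(1+\lambda+z)\Big(1+\frac{\kappa\lambda}z\Big).\tag{3}$$

Optimization methods fit Definition 4.1 on replacing the gradient by $Q-f$, setting $\alpha_k=1$, and absorbing the learning rate $\beta$ into $M$ and $B$. With mixing matrix $I-wL$ and $\mu=w\lambda$, the quantity $1/h-1$ equals
$$\frac{(z+\mu)^2}{\beta z}\ \text{ (DIGing)},\qquad\frac{z^2+\mu z+\mu/2}{\beta z}\ \text{ (EXTRA)},\qquad\frac{z^2+2\mu z+\mu}{\beta(1-\mu)z}\ \text{ (NIDS)}.$$
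All five schemes are exact for all positive parameter values.

**Definition 4.3 (Divergence).** *A scheme diverges on a graph at discount $\gamma$ if there are a finite MDP with that discount and all rewards zero, an admissible initial state, and constants $c,g>0$ such that, for every sequence $\varepsilon_k\ge0$, the solution of (2) satisfies*
$$\Delta_k\ge c\prod_{t<k}(1+g\varepsilon_t)\qquad\text{for all }k.$$

By homogeneity, the initial state can be taken arbitrarily close to the equilibrium $0$. The same example defeats every step-size sequence with $\sum_k\varepsilon_k=\infty$.

## 5 Divergence Theorems

For $\operatorname{Re}z\ge0$ and real $\lambda\ge0$, each factor in (3) has real part at least one. Thus $|h|\le1$, and under a common fixed policy the mean flows of ECQ and R-ECQ have no exponentially growing mode on any graph. Instability must come from the maximization.

### 5.1 From Amplification to Instability

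We use two lemmas. The first turns amplified patterns into an MDP. Its proof is in Appendix A.1.

**Lemma 5.1.** *Fix $z$ with $\operatorname{Re}z>0$, an integer $n\ge1$, and finitely many vectors $u_x\in\mathbb C^N$. Put*
$$b_x=q(z,L)^nu_x,\qquad y_x=(\gamma p(z,L))^nu_x,\tag{4}$$
*and assume that some $b_x$ is nonconstant. Let $\Omega\subset\mathbb C$ be the convex hull of a finite set, with $\iota\Omega=\Omega$. Suppose there are a finite set $\mathcal A$ and vectors $\psi_{x,a}=\sum_{x'}c_{x,a,x'}y_{x'}$, with $\sum_{x'}|c_{x,a,x'}|\le1/2$, such that*
$$\operatorname{conv}\{\psi_{x,a}(i):a\in\mathcal A\}=b_x(i)+\Omega\qquad\text{for all }x\text{ and all agents }i.\tag{5}$$
*Then the scheme diverges.*

Passing through the scheme $n$ times turns $b_x$ into $y_x$. Condition (5) lets one maximization recover $b_x$, up to a term that does not depend on $x$.

The second lemma shows that exactness forces amplification. For $d\ge3$, define the open ellipse
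$$\Lambda_d=\Big\{\lambda\in\mathbb C:\frac{(\operatorname{Re}\lambda-d)^2}{d^2}+\frac{(\operatorname{Im}\lambda)^2}{(d-2)^2}<1\Big\}.$$
Although a finite undirected graph has real spectrum, every point of $\Lambda_d$ is the eigenvalue of a decaying Laplacian eigenfunction on the infinite $d$-regular tree.

**Lemma 5.2.** *For every exact scheme, every $\gamma\in(0,1)$ and every $d\ge3$, there are $z$ with $\operatorname{Re}z>0$ and $\lambda\in\Lambda_d$ such that $\gamma|p(z,\lambda)|>|q(z,\lambda)|>0$.*

The proof, in Appendix A.2, relies on $h$ being rational.

### 5.2 Regular Graphs of Large Girth

These lemmas give the main result, proved in Appendix A.3.

**Theorem 5.1 (No exact scheme is stable on all expanders).** *For every exact scheme, every $\gamma\in(0,1)$ and every $d\ge3$, there is $g_0$ such that the scheme diverges on every $d$-regular graph of girth at least $g_0$. The MDP has $O(N)$ states and $O(N)$ actions, with constants depending only on the scheme, $\gamma$ and $d$.*

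There are $6$-regular graphs of arbitrarily large girth with spectral gap at least $6-2\sqrt5$ (Lubotzky et al., 1988). So even a designer who knows the degree, the discount factor, and this asymptotically optimal bound on the gap cannot choose an exact scheme that is stable on all MDPs.

The next statement concerns the sampled algorithm. It is proved in Appendix A.4.

**Corollary 5.1 (Sampled iterates).** *Suppose a scheme diverges. Run (1) on the corresponding MDP and initial state, with uniform i.i.d. sampling and a constant step-size $\alpha$. There are $c,c'>0$ such that $\sup_k\mathbb E\Delta_k\ge c\,\alpha^{-c'}$ for all sufficiently small $\alpha$.*

In particular, the finite-time bounds of Anonymous (2027), which are uniform as $\alpha\to0$, become false if their stability hypothesis is dropped.

Theorem 5.1 uses a particular initial state and an MDP with tied actions. Failure of consensus needs neither. Call a scheme *open-loop stable at step $\alpha$* if, for each $\lambda\in[0,2d]$, the powers of $A=I+\alpha M(\lambda)$ are bounded and $\sum_t|C(\lambda)A^tB(\lambda)|<\infty$. ECQ and R-ECQ have this property for small $\alpha$.

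**Theorem 5.2 (Robust disagreement).** *Let an exact scheme be open-loop stable at step $\alpha$, with $d\ge3$, and let $\gamma\in(0,1)$. On every $d$-regular graph of sufficiently large girth, there are a deterministic MDP with common rewards in $[-1,1]$ and an admissible initial state for which the synchronous iterates satisfy:*

(i) *$\inf_k\Delta_k>0$;*

(ii) *at every iteration, no two agents have a greedy policy in common.*

*Both properties survive all sufficiently small perturbations of the initial state and the local rewards.*

The transitions are deterministic, so this describes algorithm (1) itself. The proof is in Appendix A.5.

### 5.3 Rings and Sharp Gain Thresholds

On a ring, amplification comes from dispersion. Different spatial frequencies acquire different phases, and a wave of small amplitude can focus into a tall peak.

**Lemma 5.3.** *For each integer $\nu\ge1$ there are an integer $K\ge2$ and $\tau>0$ with the following property. Let $t\in(0,1/K]$ be a multiple of $2\pi/N$, and put $\lambda_k=4\sin^2(kt/2)$. Suppose that $\operatorname{Re}z>0$, $0<\sigma\le\tau$, and*
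$$q(z,\lambda_k)\ne0,\qquad\big|\gamma h(z,\lambda_k)-1-\iota\sigma k^{2\nu}\big|<\tau\sigma\qquad(K<k<3K).\tag{6}$$
*Then the scheme diverges on the ring of $N$ agents.*

**Theorem 5.3 (Long rings).** *For every exact scheme there are $\gamma_0<1$ and $N_0$ such that the scheme diverges on the ring of $N$ agents whenever $N\ge N_0$ and $\gamma_0\le\gamma<1$.*

**Theorem 5.4 (Order of the required gain).** *There are absolute constants $c>0$ and $\gamma_0<1$ such that the following hold on the ring of $N$ agents.*

(i) *For $\gamma_0\le\gamma<1$, ECQ diverges if $1+\kappa\le cN^4$, and R-ECQ diverges if $1+\kappa\le cN^2$.*

(ii) *Let $\kappa\ge N^4$ for ECQ, or $\kappa\ge N^2$ for R-ECQ. If $\alpha$ is small enough in terms of $\kappa$ and $N$, the mean dynamics converge to $Q^*$ for every MDP, every $\gamma<1$ and every admissible initial state.*

Proofs are in Appendices A.6–A.8. With the consensus step $\alpha\kappa$ kept bounded, stability on all MDPs therefore forces $\alpha=O(N^{-4})$ for ECQ and $\alpha=O(N^{-2})$ for R-ECQ.

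## 6 Convergence with Unbounded Memory

The finite-memory hypothesis cannot be removed. Let $G$ be a symmetric stochastic gossip matrix with $G^t\to J:=N^{-1}\mathbf 1\mathbf 1^\top$, such as the lazy Metropolis matrix. Set $H=\lceil27/(1-\gamma)\rceil$. Put $n_j=2^j$ for $j\ge1$ and $n_j=0$ for $j\le0$.

Start from $\mathbf Q_0=0$. With $f_k=F(\mathbf Q_k)$ for $k\ge0$ and $f_k=0$ for $k<0$, iterate
$$\mathbf Q_{k+1}=f_k+\sum_{j\ge1}\frac{G^{n_j}-G^{n_{j-H}}}{H}\cdot\frac1{2^j}\sum_{t=2^j}^{2^{j+1}-1}f_{k-t}.\tag{7}$$
This recursion is linear and time-invariant. A target of age $t$ has traveled at most $t$ hops, but storage and message sizes grow with time.

**Theorem 6.1.** *On every connected graph and for every MDP, iteration (7) satisfies $Q^i_k\to Q^*$ for all $i$. The same holds for arbitrary $\gamma$-contractions $F_i$ in any common norm, with $Q^*$ the fixed point of their average.*

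When all the $F_i$ coincide, (7) is exactly value iteration, so common information is learned at full speed. The proof is in Appendix A.9.

## 7 Conclusions

For every discount factor, a linear time-invariant filter of the Bellman targets can be exact and stable on all networks only if it has unbounded memory, and unbounded memory suffices. This separates Q-learning from convex optimization. It also shows that the gain condition for ECQ reflects a real instability.

These are worst-case results. The MDPs depend on the graph and the size thresholds are large, so the theorems do not conflict with experiments on small networks. They do not cover nonlinear schemes, two-timescale schedules, or averaging the rewards separately before learning. A separate reward channel does not help if the bootstrapped term is still filtered exactly, since the divergent examples have zero rewards. How much memory is needed on networks of a given size remains open.

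## A Appendix

### A.1 Proof of Lemma 5.1

**The MDP.** Replace each label $x$ by four labels carrying $\omega u_x$ and $\omega\psi_{x,a}$, for $\omega\in\{\pm1,\pm\iota\}$. Condition (5) persists because $\iota\Omega=\Omega$. The coefficients of each $\psi_{x,a}$ satisfy $\sum(|\operatorname{Re}c|+|\operatorname{Im}c|)\le1$. Over the enlarged label set we can therefore write
$$\psi_{x,a}=\sum_{x'}\pi(x'\mid x,a)\,y_{x'}$$
with a probability vector $\pi(\cdot\mid x,a)$. Any unused mass is split equally between two opposite labels.

The states are pairs $(\ell,x)$ with $0\le\ell<n$, and we call $\ell$ the layer. For $\ell\ge1$, every action leads from $(\ell,x)$ to $(\ell-1,x)$. From $(0,x)$, action $a$ leads to $(n-1,x')$ with probability $\pi(x'\mid x,a)$. All rewards are zero.

**The amplitudes.** Evaluate all polynomials at $(z,L)$, and set
$$b_x^\ell=(\gamma p)^\ell q^{n-\ell}u_x\quad(0\le\ell\le n),\qquad \xi_x^\ell=\gamma\operatorname{adj}(zI-M)B\,(\gamma p)^{\ell-1}q^{n-\ell}u_x\quad(1\le\ell\le n).$$
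The adjugate is formed before $L$ is substituted. Then $b^0_x=b_x$, $b^n_x=y_x$, and
$$M\xi_x^\ell+\gamma Bb_x^{\ell-1}=z\xi_x^\ell,\qquad C\xi_x^\ell=b_x^\ell.\tag{8}$$
Define a complex state $\xi^\sharp$ by
$$\xi^\sharp((\ell,x),a)=\xi_x^\ell\quad(\ell\ge1),\qquad\xi^\sharp((0,x),a)=\sum_{x'}\pi(x'\mid x,a)\xi_{x'}^n.$$
Its outputs at these pairs are $b^\ell_x$ and $\psi_{x,a}$. By the Cayley–Hamilton theorem, the adjugate is a polynomial in $M$ whose coefficients are scalar polynomials in $(z,\lambda)$. Hence $\xi_0=\operatorname{Re}\xi^\sharp$ is admissible.

**The trajectory.** Write $\equiv$ for equality up to terms that depend on a state-action pair only through its layer. Such terms may depend on the agent and on time. All transitions from one layer enter a single layer, so (2) preserves $\equiv$.

Suppose $\xi_k\equiv\operatorname{Re}(\Gamma\xi^\sharp)$ for some $\Gamma\in\mathbb C$. By (5),
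$$\max_a\operatorname{Re}(\Gamma\psi_{x,a}(i))=\operatorname{Re}(\Gamma b_x(i))+\max_{v\in\Omega}\operatorname{Re}(\Gamma v),$$
and the last term does not depend on $x$. Thus $V_{Q_k^i}(\ell,x)\equiv\operatorname{Re}(\Gamma b_x^\ell(i))$ on every layer, including layer $0$. Equation (8) gives
$$M\xi_k+BF(\mathbf Q_k)\equiv\operatorname{Re}(z\Gamma\xi^\sharp).$$
By induction, $\xi_k\equiv\operatorname{Re}(\Gamma_k\xi^\sharp)$ with $\Gamma_k=\prod_{t<k}(1+\varepsilon_tz)$.

Choose $x,i,j$ with $b_x(i)\ne b_x(j)$. Comparing the four rotations of $x$ on layer $0$ removes the layer term and yields
$$\Delta_k\ge2^{-1/2}\,|\Gamma_k|\,|b_x(i)-b_x(j)|.$$
Finally, $|1+\varepsilon_tz|\ge1+\varepsilon_t\operatorname{Re}z$. ∎

### A.2 Proof of Lemma 5.2

For a nonzero polynomial $f=\sum f_{jl}z^j\lambda^l$ and $\theta>0$, let $v_f(\theta)=\min\{j\theta+l:f_{jl}\ne0\}$. Let $f_\theta$ be the sum of the terms attaining this minimum. Locally uniformly, as $\epsilon\downarrow0$,
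$$f(\epsilon^\theta z,\epsilon\lambda)=\epsilon^{v_f(\theta)}\big(f_\theta(z,\lambda)+o(1)\big).\tag{9}$$
The function $v_f$ is continuous and piecewise linear, with finitely many breakpoints, all rational. Between breakpoints, $f_\theta$ is a fixed monomial. The monomials immediately to the left and right of any $\theta$ are the terms of $f_\theta$ of largest and smallest degree in $z$, respectively.

For small $\theta$, $p_\theta$ and $q_\theta$ are the lowest-order terms of $p(z,0)$ and $q(z,0)$. They coincide by the first condition of exactness. By the second condition, the least power of $z$ in $p$ exceeds the least power of $z$ in $q$. Therefore
$$p_\theta=q_\theta\ \text{ for small }\theta,\qquad v_p(\theta)>v_q(\theta)\ \text{ for large }\theta.\tag{10}$$

It follows that there is a breakpoint $\theta=a/b$, in lowest terms, such that the monomials of $p$ and $q$ agree immediately to its left and differ immediately to its right. There $v_p(\theta)=v_q(\theta)$. The polynomials $p_\theta,q_\theta$ have the same highest term in $z$ and different lowest terms, so their ratio is nonconstant. All their monomials have equal weight $j\theta+l$. Hence
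$$p_\theta/q_\theta=\mathcal R(z^b/\lambda^a)$$
for a nonconstant rational function $\mathcal R$.

Since $a+b\ge2$, the quantity $z^b/\lambda^a$ takes every value outside $(-\infty,0]$ as $z$ and $\lambda$ range over the open right half-plane. The set $\{|\mathcal R|>1/\gamma\}$ is open and nonempty. We may therefore pick $z,\lambda$ in that half-plane with $\gamma|p_\theta|>|q_\theta|>0$.

By (9), the required inequality holds at $(\epsilon^\theta z,\epsilon\lambda)$ for small $\epsilon$. Also $\epsilon\lambda\in\Lambda_d$ for small $\epsilon$, because the ellipse is tangent to the imaginary axis at $0$. ∎

### A.3 Proof of Theorem 5.1

Take $z,\lambda$ from Lemma 5.2, and put $\rho=q(z,\lambda)/(\gamma p(z,\lambda))$. Then $0<|\rho|<1$.

**A peaked eigenfunction.** By the Joukowski parametrization of the ellipse, $d-\lambda=w^{-1}+(d-1)w$ for some $w$ with $1/(d-1)<|w|<1$. Define $\varphi=\varphi_w$ by
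$$\varphi(0)=1,\qquad d\varphi(1)=d-\lambda,\qquad\varphi(r-1)+(d-1)\varphi(r+1)=(d-\lambda)\varphi(r).$$
This is the radial Laplacian eigenfunction on the $d$-regular tree. Its characteristic roots $w$ and $1/((d-1)w)$ lie inside the unit disc, so $\varphi(r)\to0$.

We claim that $|\varphi(r)|<1$ for $r\ge1$. Assign heights to the tree, with the root at height $0$, so that each vertex has one neighbor one level lower and $d-1$ neighbors one level higher. The function $w^{\text{height}}$ is an eigenfunction whose averages over spheres around the root are $\varphi_w$. Hence $|\varphi_w|\le\varphi_{|w|}$.

The function $\tilde\varphi=\varphi_{|w|}$ is positive, and its eigenvalue $\tilde\lambda=d-|w|^{-1}-(d-1)|w|$ is positive. Thus $\tilde\varphi(1)<1$, and
$$(d-1)\big(\tilde\varphi(r+1)-\tilde\varphi(r)\big)=\tilde\varphi(r)-\tilde\varphi(r-1)-\tilde\lambda\tilde\varphi(r)<0$$
by induction. This proves the claim. Since $\varphi(r)\to0$, there is $\eta\in(0,1/3)$ with $|\varphi(r)|\le1-3\eta$ for all $r\ge1$.

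**Truncation.** Fix $0<\delta\le\eta/8$, and choose $n$ with $|\rho|^n\le\delta/2$. Suppose the girth exceeds $2R+3$. For a vertex $o$, let $\varphi_o(i)=\varphi(\operatorname{dist}(o,i))$ within distance $R$ of $o$, and $\varphi_o(i)=0$ elsewhere.

The vector $(L-\lambda)\varphi_o$ equals $(d-1)\varphi(R+1)$ at distance $R$, equals $-\varphi(R)$ at distance $R+1$, and vanishes elsewhere. For a fixed polynomial $f$, there is a fixed polynomial $f_1$ with
$$f(L)\varphi_o-f(\lambda)\varphi_o=f_1(L)(L-\lambda)\varphi_o.$$
Since $\|L\|_{\infty\to\infty}\le2d$, this error tends to zero as $R\to\infty$, uniformly over graphs. For large $R$ it vanishes at $o$ and its neighbors.

Apply this to the two polynomials in (4), with $u_o=\varphi_o/(\gamma p(z,\lambda))^n$. For a sufficiently large $R$, independent of the graph,
$$y_o(o)=1,\qquad|y_o(i)|\le1-2\eta\quad(i\ne o),\qquad\|b_o\|_\infty\le\delta.\tag{11}$$
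Moreover, $b_o$ equals $\rho^n$ at $o$ and $\rho^n\varphi(1)$ at its neighbors, so it is nonconstant.

**Actions.** Let $\Omega$ be a regular polygon centered at $0$, with circumradius $1/4$, inradius at least $(1-\eta)/4$, and a number of vertices divisible by four. An action is a pair $(j,v)$ of an agent and a vertex of $\Omega$. Set
$$\psi_{o,(j,v)}=(v+b_o(j))\,y_j.$$
The coefficient has modulus at most $1/2$. At $i=j$, we have $\psi_{o,(j,v)}(i)-b_o(i)=v$. At $i\ne j$, (11) gives
$$|\psi_{o,(j,v)}(i)-b_o(i)|\le(1-2\eta)/4+2\delta\le(1-\eta)/4.$$
So (5) holds, and Lemma 5.1 applies with $4nN$ states and $O(N)$ actions. ∎

### A.4 Proof of Corollary 5.1

Let $\bar\xi_k$ solve (2) from the same initial state. The constants $C_1,C_2,C_3$ below do not depend on $\alpha$ or $k$.

Because the rewards vanish, each sampled increment is $\alpha$ times a uniformly Lipschitz function of $\xi$ that vanishes at zero. Hence $\|\xi_k\|\le C_1e^{C_1\alpha k}$. The accumulated sampling noise is a martingale, whose $L^2$ norm is at most $C_2\alpha\sqrt k\,e^{C_2\alpha k}$. The discrete Grönwall inequality gives
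$$\mathbb E\|\xi_k-\bar\xi_k\|\le C_3\sqrt\alpha\,e^{C_3\alpha k}.$$
At $k=\lfloor\log(1/\alpha)/(4C_3\alpha)\rfloor$, this bound tends to zero with $\alpha$. By Definition 4.3, the disagreement of $\bar\xi_k$ at that time is at least a constant times a positive power of $1/\alpha$. ∎

### A.5 Proof of Theorem 5.2

**A periodic frequency.** We first show that $\gamma|p|>|q|$ at some point with $|1+\alpha z|=1$ and $\lambda\in\Lambda_d$. Suppose not. Cancel common factors to obtain coprime $\tilde p,\tilde q$, with $\tilde q$ monic in $z$. By continuity, $\gamma|\tilde p|\le|\tilde q|$ on that set.

Coprime polynomials in two variables have finitely many common zeros. Remove their $\lambda$-coordinates from $\Lambda_d$, leaving a connected set $\Lambda'$. For $\lambda\in\Lambda'$, the polynomial $\tilde q(\cdot,\lambda)$ has no zero on the circle $|1+\alpha z|=1$. Its number of zeros outside the circle is therefore constant on $\Lambda'$. By open-loop stability at real $\lambda$, that number is zero.

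Since $h$ vanishes at $z=\infty$, the maximum principle gives $\gamma|h|\le1$ outside the circle for all $\lambda\in\Lambda'$. This contradicts Lemma 5.2, whose inequality holds on an open set.

By density, we can now take $\gamma|p|>|q|>0$ with $\zeta=1+\alpha z$ a primitive $T$-th root of unity, $T\ge2$. The derivations of (8) and (11) did not use the sign of $\operatorname{Re}z$. Apply them with
$$2\delta<\min\{2\eta,\ 1-\cos(2\pi/T)\}.$$

**The orbit.** Both labels and actions are now pairs in $\{1,\dots,N\}\times\mathbb Z_T$. Layers $\ell\ge1$ are as in Appendix A.1. From $(0,x)$ with $x=(o,t)$, the action $a=(j,t')$ leads to $(n-1,a)$ and pays
$$r(x,a)=\operatorname{Re}\big(\zeta^{t'-t}b_o(j)\big).$$

The filter has an admissible trajectory $\chi_k$ with constant input $\mathbf 1$ and constant output $\mathbf 1$. Indeed, $h(z,0)$ is regular at $0$ with value $1$, so its minimal realization has such an equilibrium. That equilibrium lifts to a trajectory in the reachable subspace.

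Assign to the pairs $((\ell,(o,t)),a)$ with $\ell\ge1$, and to the pairs $((0,x),(j,t'))$, the respective states
$$\operatorname{Re}(\zeta^{k-t}\xi_o^\ell),\qquad\operatorname{Re}(\zeta^{k-t'}\xi_j^n)+r(x,(j,t'))\chi_k.$$
On layer $0$, agent $i$ then values the action $(j,t')$ at $\operatorname{Re}(\zeta^{k-t'}y_j(i))+r(x,(j,t'))$. By (11), its unique greedy action is $(i,k\bmod T)$, with a uniform positive margin. Its value at $(0,(o,t))$ is
$$1+\operatorname{Re}\big(\zeta^{k-t}b_o(i)\big).$$
By (8), these assignments solve the synchronous recursion up to layer terms, which do not affect greedy actions. This proves (ii), and the margin gives (i).

**Perturbations.** Perturb the initial state and rewards by at most $\epsilon$, and let $e_k$ be the resulting change in the Q-tables. By open-loop stability, each entry of $e_k$ is $O(\epsilon)$ plus the filtered past changes in the value of its successor state. The successor of $((0,x),a)$ does not depend on $x$. Therefore
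$$e_k^i((0,x),a)-e_k^i((0,x'),a)=O(\epsilon),$$
uniformly in $k$.

Suppose the greedy actions on layer $0$ are unchanged before time $k$. Each agent then uses one action throughout that layer, so its value changes there differ from each other by $O(\epsilon)$.

Pass this bound through layers $1,\dots,n-1$ and back to layer $0$, using summability of the impulse response each time. On every layer, the entries of $e^i_k$ then differ from each other by $O(\epsilon)$, with a constant independent of $k$. For small $\epsilon$, half the margin survives at time $k$. Induction completes the proof. ∎

### A.6 Proof of Lemma 5.3

Place agent $j$ at the angle $jt$. Sampling $e^{\iota ku}$ at these angles gives an eigenvector of $L$ with eigenvalue $\lambda_k$. These eigenvectors are linearly independent for $|k|<3K$, because $t\le1/K$.

Use the normalized Fejér kernel
$$\Phi(u)=\Big(\frac{\sin(Ku/2)}{K\sin(u/2)}\Big)^2=\frac1K\sum_{|k|<K}\Big(1-\frac{|k|}K\Big)e^{\iota ku}.$$
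It satisfies $1-\Phi(u)\ge c_0\min\{1,K^2u^2\}$ for $|u|\le\pi$, with an absolute $c_0\in(0,1]$. For $|u|\le\pi/K$ this follows from the sum, and otherwise the quotient gives $\Phi\le1/2$.

Put $\phi(u)=\Phi(u)\cos2Ku$ and $\chi(u)=\Phi(u)\sin2Ku$. Their Fourier coefficients are supported on $K<|k|<3K$, and have supremum and total variation $O(1/K)$.

**Focusing.** Let the vectors $y_x$ be the samples of all translates $\phi(\cdot-jt)$ and $\chi(\cdot-jt)$. Put $\Theta=K^{1-2\nu}$ and $n=\lceil\Theta/\sigma\rceil$. For small $\tau$, (6) makes $p(z,\lambda_k)$ nonzero, so (4) can be solved for $u_x$ frequency by frequency. Then $b_x$ samples the trigonometric polynomial obtained by multiplying the $k$-th coefficient of $y_x$ by
$$(\gamma h(z,\lambda_k))^{-n}=e^{-\iota\Theta k^{2\nu}}+O_{K,\nu}(\tau).$$

We use van der Corput's estimate (Titchmarsh, 1986, Theorem 5.9). If a real function $f$ satisfies $\mu\le|f''|\le A\mu$ on an interval of length $l\ge1$, then the sum of $e^{\iota f(k)}$ over the integers in that interval is $O(Al\mu^{1/2}+\mu^{-1/2})$.

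For $f(k)=ku-\Theta k^{2\nu}$, we have $|f''|\asymp_\nu1/K$ on each of the two frequency bands. All partial sums are thus $O_\nu(\sqrt K)$. Summation by parts gives
$$\sup_u|b_x(u)|\le O_\nu(K^{-1/2})+O_{K,\nu}(\tau).$$
Choose $K$, and then $\tau$, so that this is at most $\delta=c_0/108$. Each $b_x$ is nonconstant on the ring, by linear independence.

**Actions.** Let $\Omega$ be the square with vertices $\pm1/4$ and $\pm\iota/4$. It contains the disc of radius $1/6$. For an agent $j$ and a vertex $v$, set
$$\psi_{x,(j,v)}=\big(v+b_x(jt)\big)\phi(\cdot-jt)+\frac{b_x'(jt)}{2K}\,\chi(\cdot-jt).$$
Bernstein's inequality, $\|f'\|_\infty\le D\|f\|_\infty$ for trigonometric polynomials of degree at most $D$, gives $|b'_x|\le3K\delta$. So the coefficients have total modulus at most $1/2$.

The polynomial $E=\psi_{x,(j,v)}-b_x-v\phi(\cdot-jt)$ has degree below $3K$, modulus at most $4\delta$, and a double zero at $jt$. Applying Bernstein's inequality twice gives, for $|u|\le\pi$,
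$$|E(jt+u)|\le18\delta\min\{1,K^2u^2\}\le(1-|\phi(u)|)/6.$$
Thus $\psi_{x,(j,v)}-b_x$ is everywhere a convex combination of $\pm v$ and a point of the disc of radius $1/6$. It equals $v$ at agent $j$. This proves (5), and Lemma 5.1 applies. ∎

### A.7 Proof of Theorem 5.3

By (10), the piecewise linear function $v_{q-p}-v_q$ is positive for small $\theta$ and zero for large $\theta$. Choose $\theta$, away from all breakpoints, where its value $v$ is positive and its slope is negative. By (9), locally uniformly for $z,\lambda\ne0$,
$$1-h(\epsilon^\theta z,\epsilon\lambda)=\epsilon^v\big(cz^{-a}\lambda^\nu+o(1)\big),$$
and $q$ is nonzero at these points for small $\epsilon$. Here $c\ne0$ is real, $a\ge1$ is an integer, and $\nu=v+a\theta$ is a positive integer.

*Case 1: $a\ge2$ or $c<0$.* Then $\operatorname{Re}(cz^{-a})<0$ for some $z$ in the right half-plane. Hence $|h|>1$ at some point with $\operatorname{Re}z>0$ and real $\lambda\in(0,4)$.

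For $\gamma$ near one and all large $N$, the ring has a nearby nonzero eigenvalue at which $\gamma|p|>|q|>0$. Let $u$ be an eigenvector for it. Then $b=(\gamma h)^{-n}y$, with $|\gamma h|^{-n}\le1/2$ for large $n$. Lemma 5.1 applies with one action and $\Omega=\{0\}$.

*Case 2: $a=1$ and $c>0$.* Take $K,\tau$ from Lemma 5.3. Put $t=\sqrt\epsilon$, $z=\iota\epsilon^\theta$ and $\sigma=c\epsilon^v$. Since $\lambda_k/\epsilon\to k^2$, a sufficiently small fixed $\epsilon$ gives $t<1/K$, $\sigma\le\tau$, and (6) with $\gamma=1$.

The inequalities in (6) are strict. They persist when $\gamma$ is slightly decreased, $z$ is moved slightly to the right, and $t$ is replaced by the nearest multiple of $2\pi/N$ for large $N$. Lemma 5.3 applies. ∎

### A.8 Proof of Theorem 5.4

**Part (i).** Let $\nu=2$ for ECQ and $\nu=1$ for R-ECQ. Take $K,\tau$ from Lemma 5.3. Fix $\sigma\le\tau$ so small that
$$\big|(1-\iota\sigma k^{2\nu})^{-1}-1-\iota\sigma k^{2\nu}\big|<\tau\sigma/2\qquad(K<k<3K).$$
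Set $t=2\pi/N$ and $z=\iota\kappa t^{2\nu}/\sigma$. As $(1+\kappa)N^{-2\nu}\to0$, the quantities $\lambda_k$, $z$ and $z/\kappa$ tend to zero, while $\kappa\lambda_k^\nu/z\to-\iota\sigma k^{2\nu}$. By (3),
$$h(z,\lambda_k)\to(1-\iota\sigma k^{2\nu})^{-1}.$$
Also $q$ equals $\kappa z/h$ for ECQ and $z/h$ for R-ECQ, so it is nonzero. Thus (6) holds under the stated conditions, with absolute $c$ and $\gamma_0$. Move $z$ slightly to the right and apply Lemma 5.3.

**Part (ii).** In (2), a factor $1/(z+r)$ has impulse response $\varepsilon(1-\varepsilon r)^t$. If $\operatorname{Re}r>0$, its $\ell_1$ norm tends to $1/\operatorname{Re}r$ as $\varepsilon\to0$. The factor $z/(z+1+\lambda)$ has $\ell_1$ norm $2$ for small $\varepsilon$.

For $\lambda>0$, write $z^2+\kappa(1+\lambda)z+\kappa^2\lambda^2=(z+r_1)(z+r_2)$. Then $r_1r_2=\kappa^2\lambda^2$ and $\operatorname{Re}r_j\ge|r_j|/2$. By (3), the limiting $\ell_1$ norm of the response at $\lambda$ is at most $8/(\kappa\lambda^2)$ for ECQ and $2/(\kappa\lambda)$ for R-ECQ.

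The maximum-norm gain of a circulant matrix is at most the sum of the moduli of its eigenvalues. The nonzero ring eigenvalues satisfy $4\sin^2(\pi k/N)\ge16k^2/N^2$ for $1\le k\le N/2$. Therefore
$$\sum_{\lambda\ne0}\lambda^{-2}\le N^4/100,\qquad\sum_{\lambda\ne0}\lambda^{-1}\le N^2/4.$$
For the stated $\kappa$ and small $\alpha$, the filter from targets to deviations from the network average has maximum-norm gain below one.

There is an equilibrium with $Q^i=Q^*$ and $W=(I+L)^{-1}F(\mathbf Q)$, together with $LZ=W-\mathbf Q$ for ECQ. Subtract it. The free response in $\mathbf Q$ decays, since the network average of $Z$ does not affect $\mathbf Q$ in ECQ, and $\sum_i(Q^i-W^i)=0$ in R-ECQ.

Let $\bar Q_k$ be the network average and $a_k=\max_i\|Q_k^i-\bar Q_k\|_\infty$. The inputs $\gamma P(V_{Q^i_k}-V_{Q^*})$ lie within $\gamma a_k$ of a common vector. The gain bound first shows that $a_k$ is bounded. Summability of the response then gives $\limsup_k a_k=0$.

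At $\lambda=0$, the response is nonnegative with total mass one. Its input has norm at most $\gamma(\|\bar Q_k-Q^*\|_\infty+a_k)$. The same argument gives $\bar Q_k\to Q^*$. ∎

### A.9 Proof of Theorem 6.1

Use the maximum over agents of the given norm. Put $D_j=(G^{n_j}-G^{n_{j-H}})/H$, and let $A_j$ average a sequence over the lags in $[2^j,2^{j+1})$. Then $\|D_j\|\le2/H$, and
$$S_l:=I+\sum_{j=1}^lD_j=\frac1H\sum_{j=l-H+1}^lG^{n_j}$$
is stochastic and tends to $J$. Extend $\mathbf Q_k$ by zero for $k<0$, so that (7) holds for all integers $k$. For a sequence $x$, define
$$[x]_T=\sup_{k\le T,\ u\ge1}\frac{\|x_k-x_{k-u}\|}{\sqrt u}.$$

Fix $u\ge1$. Let $l=\lfloor\log_2u\rfloor$ and $g_k=f_k-f_{k-u}$. By (7),
$$\mathbf Q_{k+1}-\mathbf Q_{k+1-u}=S_lg_k+\sum_{j\le l}D_j\big((A_jg)_k-g_k\big)+\sum_{j>l}D_j(A_jg)_k.$$
For $k\le T$, the three parts are bounded as follows.

- The first has norm at most $\sqrt u\,[f]_T$.
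- For $j\le l$, we have $\|(A_jg)_k-g_k\|\le2^{(j+3)/2}[f]_T$.
- For $j>l$, cancellation leaves $u$ increments of $f$ at lag $2^j$, so $\|(A_jg)_k\|\le u2^{-j/2}[f]_T$.

The two geometric series sum to at most $9.7\sqrt u$ and $3.5\sqrt u$. Hence
$$[\mathbf Q]_{T+1}\le\beta[f]_T,\qquad\beta=1+27/H,\qquad\beta\gamma\le\gamma(2-\gamma)<1.$$
Contraction gives $[f]_T\le\gamma[\mathbf Q]_T+\|F(0)\|$. Both seminorms are therefore bounded in $T$.

Now let $\langle x\rangle=\sup_u\limsup_k\|x_k-x_{k-u}\|/\sqrt u$. The same estimates and dominated convergence give
$$\langle\mathbf Q\rangle\le\beta\langle f\rangle\le\beta\gamma\langle\mathbf Q\rangle.$$
So every fixed-lag increment of $\mathbf Q$ and of $f$ tends to zero.

Since $G^t\to J$ geometrically, $\sum_j2^{j/2}\|D_j\|<\infty$. Dominated convergence then yields
$$\mathbf Q_{k+1}-Jf_k=\sum_jD_j\big((A_jf)_k-f_k\big)\longrightarrow0.$$
It follows that $\max_i\|Q^i_{k+1}-Q^*\|\le\gamma\max_i\|Q^i_k-Q^*\|+o(1)$, which proves convergence. ∎
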